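\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\theoremstyle{definition}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}
\newtheorem{Def}[Thm]{Definition}
\newcommand{\Err}{\operatorname{Err}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\wt}{\widetilde}

\title{Graph Scattering beyond Linear Error Growth:\\ The Sharp Depth Exponent $3/4$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work studies how the sensitivity of a graph scattering network to graph
perturbations grows with its depth $N$. For tight frames, the stability theorems
of Koke and Kutyniok give a constant of order $2^{N/2}$, and layer-by-layer
telescoping gives $N$. The linear rate is improved here to $N^{3/4}$ for networks
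built on graph Laplacians whose real filters satisfy a non-degeneracy condition.
The bound is independent of graph size and spectral gaps, needs no energy decay,
allows every non-expansive non-linearity fixing zero, and covers changes of the
vertex set. The exponent $3/4$ is shown to be optimal, already for one fixed
smooth filter bank, the modulus, and the insertion of a single edge. Under a
weaker monotonicity condition on the filters, the stability constant can be of
order $N$, yet all perturbations of size $o(N^{-3/4})$ between Laplacians still
have vanishing effect.
\end{abstract}

\section{Introduction}
Scattering networks \cite{Mallat} alternate fixed filter banks with pointwise
non-linearities along a tree. Graph versions based on wavelets were constructed
and analysed in \cite{ZL,GRB,GBR,PTGWH}. Koke and Kutyniok \cite{KK} removed the
restriction to wavelets. Their central results are stability guarantees that do
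not depend on the spectrum of the graph. Suppose the frames have upper bound
$B>1/2$, the Lipschitz constants of the filters in each layer have $\ell^2$-norm
at most $D$, and the graph operators are perturbed by at most $\delta$ in
Frobenius norm. Then \cite[Theorem 4.2]{KK} gives
\begin{equation}\label{KKbound}
\|\wt\Phi_N(f)-\Phi_N(f)\|\le\sqrt{2(2^N-1)B^{N-1}}\;D\,\delta\,\|f\|
\end{equation}
for the transforms of depth $N$. Their Theorem 4.5 has the same dependence on
$N$ for perturbations that change the vertex set.

For tight frames ($B=1$), the exponential factor can be replaced by $N$, by
adding up the errors made in the individual layers. Telescoping of this kind
underlies the estimates in \cite{Mallat,GRB,GBR,PTGWH}, and we regard the linear
rate as the benchmark. It can be improved when the propagated energy decays.
However, the decay rates of \cite{ZL,KK} deteriorate as the graph grows, and that
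of \cite{BE} uses an output filter bounded away from zero on the spectrum. For
the perturbation model of \cite{KK}, we know of no earlier bound that is sublinear
in depth and uniform in the graph without relying on such decay.

We prove such a bound, of order $N^{3/4}$, and show that its exponent is optimal.
The mechanism is as follows. Errors from different layers can only add up
coherently while the signal and the error are spread over different frequencies.
A filter bank that tells frequencies apart sends these to different branches of
the tree. The non-linearity has only a limited ability to undo this, because it
cannot increase the Dirichlet energy.

Several ingredients come from earlier work. The monotonicity of the Dirichlet
energy is the Beurling--Deny property, which Bodmann and Emilsdottir \cite{BE}
used to study energy decay in scattering. Splitting the growth of the squared
error into a cross term and a quadratic term is standard in quantum metrology
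\cite{FI,DM,KGAD}. In that field, Zhou \cite{Zhou} proved an $O(n^{3/2})$ bound on
the Fisher information for $n$ uses of a dephasing qubit channel without ancilla.
This corresponds to our exponent, in a linear single-qubit setting and with a
different proof. Our lower bounds borrow the idea of protecting a signal by error
correction \cite{ZZPJ}, and use the splitting of a two-fold graph cover into a
symmetric and an antisymmetric part \cite{BL}.

Section \ref{GSP} introduces the conditions on the filters and Section \ref{GST}
recalls the architecture. Section \ref{Stab} states the stability guarantees and
Section \ref{Opt} the lower bounds. All proofs of these are in the appendices.

\section{Graph Signals and Resolving Frames}\label{GSP}
\paragraph{Signals and Laplacians:} For a finite vertex set $G$ with positive
node weights, $\ell^2(G)$ is the weighted space of complex signals. A graph
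Laplacian is a self-adjoint operator with quadratic form
$\langle x,\Delta x\rangle=\frac12\sum_{i,j}W_{ij}|x_i-x_j|^2$, where
$W_{ij}=W_{ji}\ge0$. Unless stated otherwise, filters are applied to self-adjoint
operators with spectrum in $[0,1]$.

\paragraph{Filters:} Fix $\|\cdot\|_*$ to be either the Frobenius norm or the
operator norm. For $g:[0,1]\to\mathbb R$, let $L(g)$ be the least constant with
\begin{equation}\label{Ldef}
\|g(\wt A)Y-Yg(A)\|_*\le L(g)\,\|\wt AY-YA\|_*
\end{equation}
for all self-adjoint matrices $A,\wt A$ with spectra in $[0,1]$ and all $Y$ of
matching size. For the Frobenius norm, $L(g)$ is the ordinary Lipschitz constant,
as one sees by comparing entries in eigenbases of $A$ and $\wt A$. For the
operator norm, Duhamel's formula gives $L(g)\le\int|s|\,d|\sigma|(s)$ whenever
$g(\lambda)=\int e^{is\lambda}d\sigma(s)$. In particular $L(g)<\infty$ for
$g\in C^2$.

\paragraph{Tight Frames:} A tight frame consists of an output function $\chi$ and
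finitely many filters $(g_\gamma)_{\gamma\in\Gamma}$, all real-valued, with
$\chi^2+\sum_\gamma g_\gamma^2=1$ on $[0,1]$. We write $F_0=\chi$,
$F_\gamma=g_\gamma$ and $\overline\Gamma=\{0\}\cup\Gamma$. The choice $\chi=0$,
for which the filters pass on all energy, is allowed.

\paragraph{Resolving Frames:} Our hypothesis says that the energies in the
channels carry information on the position and the spread of a signal's spectrum.
It is not needed where the output function absorbs the signal.

\begin{Def}\label{resdef}
Let $\Lambda,r\ge1$. A function $\varphi:[0,1]\to\mathbb R$ is
\textbf{$\Lambda$-observable} if there are $a_\gamma\in[-\Lambda,\Lambda]$ with
$|\varphi-\sum_{\gamma\in\Gamma}a_\gamma g_\gamma^2|\le\Lambda|\chi|$ on $[0,1]$.
A tight frame is \textbf{monotone} of order $r$, with constant $\Lambda$, if some
$\Lambda$-observable $h$ satisfies
\[
\Lambda^{-1}(\lambda-\mu)^r\le h(\lambda)-h(\mu)\le\lambda-\mu
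\qquad(0\le\mu\le\lambda\le1).
\]
It is \textbf{resolving} of order $r$ if, in addition, $\psi\circ h$ is
$\Lambda$-observable for some $\psi\in C^2(h([0,1]))$ with $|\psi'|\le\Lambda$ and
$1\le\psi''\le\Lambda$.
\end{Def}

The non-degenerate case is $r=1$. We give four examples.
\begin{enumerate}
\item[(a)] If the span of the $g_\gamma^2$ contains $C^2$ functions $h,k$ with
$h'>0$ and $h'k''-h''k'>0$ on $[0,1]$, the frame is resolving of order $1$.
Indeed, after rescaling $h$ and $k$ one can take $\psi=k\circ h^{-1}$.
\item[(b)] The normalized filters of Architecture II in \cite{KK} are
\[
(g_1,g_2,g_3,g_4)=2^{-1/2}\big(\sin\tfrac{\pi\lambda}2,\ \cos\tfrac{\pi\lambda}2,\
\sin\pi\lambda,\ \cos\pi\lambda\big).
\]
With $\chi=0$ they are resolving of order $2$, with $\Lambda=2$. Here
$h=\frac4\pi g_1^2$ has $h'=\sin\pi\lambda$, and
$h^2/2=(3g_1^2-g_2^2+g_4^2)/\pi^2$. After the substitution
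$\lambda\mapsto(1+2\lambda)/4$ they are resolving of order $1$, by (a).
\item[(c)] Any tight frame becomes resolving of order $1$ if it is multiplied by
$\sqrt{1-\varepsilon^2}$ and the four substituted filters from (b), multiplied by
$\varepsilon\in(0,1)$, are appended.
\item[(d)] Consider the windows
$F_j(\lambda)=\cos(\frac\pi2(M\lambda-j))\mathbf 1_{|M\lambda-j|\le1}$ for
$0\le j\le M$. They form a monotone frame of order $2$, since
$h=\frac{2}{\pi M}\sum_jjF_j^2$ has $h'=|\sin\pi M\lambda|$.
\end{enumerate}

\section{The Scattering Architecture}\label{GST}
We use the generalized transform of \cite{KK}.

\paragraph{Layers:} Layer $n$ has a space $\ell^2(G_n)$, an operator $\Delta_n$ on
it, and a frame $\chi_n,(g_\gamma)_{\gamma\in\Gamma_n}$. It is entered through a
map $T_n=\rho_n\circ P_n:\ell^2(G_{n-1})\to\ell^2(G_n)$, the composition of a
connecting operator and a pointwise non-linearity. As in \cite{KK}, $T_n$ is
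$1$-Lipschitz and $T_n(0)=0$. Let $\Gamma^n=\Gamma_n\times\dots\times\Gamma_1$,
with $\Gamma^0=\{\emptyset\}$. The hidden signals and the transform are given by
$f_\emptyset=f$ and
\[
f_{(\gamma,q)}=g_\gamma(\Delta_n)T_n(f_q)\quad(\gamma\in\Gamma_n,\ q\in\Gamma^{n-1}),
\qquad
\Phi_N(f)=\big(\chi_n(\Delta_n)T_n(f_q)\big)_{n\le N,\ q\in\Gamma^{n-1}}.
\]
Features are measured in the norm of the orthogonal direct sum.

\paragraph{Dissipativity:} We call a network \textbf{dissipative} if
\[
\langle T_n(x),\Delta_nT_n(x)\rangle\le\langle x,\Delta_{n-1}x\rangle
\qquad\text{for all $x$ and all $n\ge2$.}
\]
This is automatic in the usual situation where all $\Delta_n$ equal one graph
Laplacian, $P_n=\mathrm{Id}$, and each $\rho_n$ is $1$-Lipschitz, because then
$|\rho_n(x_i)-\rho_n(x_j)|\le|x_i-x_j|$.

\paragraph{Perturbations:} A perturbed network has the same frames, but its own
spaces $\ell^2(\wt G_n)$, operators $\wt\Delta_n$ and maps $\wt T_n$. The two
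networks are compared through linear identification operators
$J_n:\ell^2(G_n)\to\ell^2(\wt G_n)$ satisfying
$\wt T_n\circ J_{n-1}=J_n\circ T_n$. Let $\mathscr J_N$ apply the $J_n$
componentwise, and let $\wt f_q$ be the hidden signals of the perturbed network
for the input $J_0f$. We bound the error in the features and in the last hidden
layer together:
\[
\Err_N(f)^2:=\|\wt\Phi_N(J_0f)-\mathscr J_N\Phi_N(f)\|^2
+\sum_{q\in\Gamma^N}\|\wt f_q-J_Nf_q\|^2 .
\]
Throughout, $\delta,D>0$ are numbers such that in every layer
\begin{equation}\label{standing}
\|\wt\Delta_nJ_n-J_n\Delta_n\|_*\le\delta,\qquad
L(\chi_n)^2+\sum_{\gamma\in\Gamma_n}L(g_\gamma)^2\le D^2 .
\end{equation}
For $J_n=\mathrm{Id}$ and the Frobenius norm, these are the quantities in
\eqref{KKbound}.

\section{Stability Guarantees}\label{Stab}
We first record the benchmark, for which we claim no novelty.

\begin{Lem}\label{tele}
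For tight frames, $\Err_N(f)\le ND\delta\|f\|$. Under the hypotheses of
\cite[Theorem 4.2 or 4.5]{KK}, with $B,D,\delta$ as defined there, the same bound
holds with $N$ replaced by
$\sum_{n=1}^NB^{(n-1)/2}\max\{1,B\}^{(N-n)/2}$.
\end{Lem}

The short proof is in Appendix \ref{Prelim}. Our main result, proved in Appendix
\ref{MainPf}, goes below this rate.

\begin{Thm}\label{main}
Let the unperturbed network be dissipative, and let all frames be resolving of
order $r$ with constant $\Lambda$. Then for all $N$ and $f$,
\[
\Err_N(f)\le5\Big(D\sqrt N+19\,\Lambda^2D^2\,N^{1-\frac1{4r}}\Big)\,\delta\,\|f\| .
\]
In particular, the stability constant is $O(N^{3/4})$ for $r=1$.
\end{Thm}

There is no smallness condition on $\delta$, and the perturbed network need not be
dissipative. Frames, non-linearities and perturbations may all vary with the
layer.

As an illustration, consider Architecture II of \cite{KK} at depth $N$, with
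$J_n=\mathrm{Id}$. It uses a graph Laplacian, the modulus, the output function
$1$, and $\sqrt2$ times the filters of example (b). By homogeneity, its outputs in
layer $n$ are $2^{(n-1)/2}|f_q|$, where $f_q$, $q\in\Gamma^{n-1}$, are the hidden
signals for the normalized filters. Hence
$\|\Phi_N(f)\|^2=(2^N-1)\|f\|^2$, and Theorem \ref{main} gives
\[
\|\wt\Phi_N(f)-\Phi_N(f)\|\le C\,N^{7/8}\,\delta\,\|\Phi_N(f)\|
\]
with an absolute constant $C$. The corresponding factor from \eqref{KKbound} is of
order $3^{N/2}$.

Changes of the vertex set are measured in \cite{KK} through resolvents
$R=(\Delta-\omega)^{-1}$. Since
$\wt\Delta J-J\Delta=-(\wt\Delta-\omega)(\wt RJ-JR)(\Delta-\omega)$, the bound
$\|\wt RJ-JR\|_{\op}\le\delta$ implies the first part of \eqref{standing} in
operator norm, with $(1+|\omega|)^2\delta$ in place of $\delta$. So Theorem
\ref{main} applies. For Laplacians of large norm, as they occur when strongly
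connected vertices are merged, one can take the filters to be functions of the
resolvent, as in \cite{Koke}.

\begin{Cor}
Let $\mathcal L,\wt{\mathcal L}$ be graph Laplacians of arbitrary norm on
$G,\wt G$. Let $Jx=x\circ\pi$ for a map $\pi:\wt G\to G$, and assume
$\|(1+\wt{\mathcal L})^{-1}J-J(1+\mathcal L)^{-1}\|_*\le\delta$. Build networks on
$\Delta=\mathcal L(1+\mathcal L)^{-1}$ and
$\wt\Delta=\wt{\mathcal L}(1+\wt{\mathcal L})^{-1}$, with identity connecting
operators, common non-linearities and frames as in Theorem \ref{main}. Then the
bound of Theorem \ref{main} holds.
\end{Cor}

Indeed, $(1+\mathcal L)^{-1}$ has non-negative entries and fixes constants. Thus
$\Delta=1-(1+\mathcal L)^{-1}$ is a graph Laplacian with spectrum in $[0,1)$.
Moreover $J$ commutes with pointwise maps, and
$\|\wt\Delta J-J\Delta\|_*\le\delta$.

For frames that are only monotone, such as the windows in example (d), we obtain
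a H\"older estimate with the same power of $N$. It is proved in Appendix
\ref{HolderPf}.

\begin{Thm}\label{holder}
Let $J_n=\mathrm{Id}$, let both networks be dissipative, and let all frames be
monotone of order $r$ with constant $\Lambda$. Then
\[
\Err_N(f)^2\le19\,\Lambda^2D^2\,N^{1-\frac1{4r}}\,\delta\,\|f\|^2 .
\]
\end{Thm}

For $r=1$, the error therefore tends to zero whenever $\delta=o(N^{-3/4})$.
Lemma \ref{tele} requires $\delta=o(N^{-1})$ for this conclusion.

\section{Optimality of the Depth Exponent}\label{Opt}
The lower bounds hold in the simplest form of the architecture. Given a tight
frame $F$, use it in every layer, with the modulus, identity connecting operators,
unit node weights and a single graph Laplacian. Define
\[
\kappa_N(F):=\sup\frac{\|\wt\Phi_N(f)-\Phi_N(f)\|}{\|\wt\Delta-\Delta\|_*\,\|f\|}.
\]
The supremum runs over $f\ne0$ and all pairs of graph Laplacians with spectra in
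$[0,1]$ such that $\wt\Delta$ arises from $\Delta$ by inserting one weighted edge.
The difference $\wt\Delta-\Delta$ has rank one, so the choice of norm does not
matter.

\begin{Thm}\label{lower}
There are $C^\infty$ tight frames $F^{(1)},F^{(2)}$, each with four filters and an
output function, such that as $N\to\infty$:
\begin{enumerate}
\item[(i)] $F^{(1)}$ is resolving of order $1$, and
$\kappa_N(F^{(1)})=\Theta(N^{3/4})$;
\item[(ii)] $F^{(2)}$ is monotone of order $1$, and $\kappa_N(F^{(2)})=\Theta(N)$.
\end{enumerate}
\end{Thm}

Part (i) shows that the exponent $3/4$ in Theorem \ref{main} cannot be lowered.
Part (ii) shows that the convex observable $\psi\circ h$ cannot be dropped from
its hypotheses. The proof is in Appendix \ref{LowerPf}. It uses a faint auxiliary
signal that dictates at which vertices the modulus flips signs. These flips are
arranged to undo the action of each filter on the error.

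\section{Discussion}
On a graph Laplacian, a resolving frame prevents the errors of successive layers
from accumulating linearly. For resolving frames of order one, the worst-case
growth is exactly $N^{3/4}$.

The sublinear bound needs more structure than \eqref{KKbound}, which allows normal
operators and arbitrary complex frames. Theorem \ref{lower}(ii) shows that some
additional condition on the filters is unavoidable, though we do not claim that
Definition \ref{resdef} is the weakest one. We also do not know whether the
exponent $1-1/(4r)$ is optimal for $r>1$. Our numerical constants are not
optimized, and for shallow networks Lemma \ref{tele} gives the better bound.
Finally, the lower bounds use very small perturbations, so they leave open whether
the range $\delta=o(N^{-3/4})$ in Theorem \ref{holder} can be enlarged.

\begin{thebibliography}{99}\small
\bibitem{BL} Y. Bilu and N. Linial. Lifts, discrepancy and nearly optimal spectral
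gap. \emph{Combinatorica} 26, 2006.
\bibitem{BE} B. G. Bodmann and I. Emilsdottir. A scattering transform for graphs
based on heat semigroups, with an application for the detection of anomalies in
positive time series with underlying periodicities. arXiv:2208.12773.
\bibitem{DM} R. Demkowicz-Dobrza\'nski and L. Maccone. Using entanglement against
noise in quantum metrology. \emph{Phys. Rev. Lett.} 113, 250801, 2014.
\bibitem{FI} A. Fujiwara and H. Imai. A fibre bundle over manifolds of quantum
channels and its application to quantum statistics. \emph{J. Phys. A} 41, 255304,
2008.
\bibitem{GBR} F. Gama, J. Bruna and A. Ribeiro. Stability of graph scattering
transforms. arXiv:1906.04784.
\bibitem{GRB} F. Gama, A. Ribeiro and J. Bruna. Diffusion scattering transforms on
graphs. arXiv:1806.08829.
\bibitem{Koke} C. Koke. Limitless stability for graph convolutional networks.
Preprint, 2023.
\bibitem{KK} C. Koke and G. Kutyniok. Graph scattering beyond wavelet shackles.
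arXiv:2301.11456.
\bibitem{KGAD} S. Kurdzia\l{}ek, W. G\'orecki, F. Albarelli and
R. Demkowicz-Dobrza\'nski. Using adaptiveness and causal superpositions against
noise in quantum metrology. \emph{Phys. Rev. Lett.} 131, 090801, 2023.
\bibitem{Mallat} S. Mallat. Group invariant scattering. \emph{Comm. Pure Appl.
Math.} 65, 2012.
\bibitem{PTGWH} M. Perlmutter, A. Tong, F. Gao, G. Wolf and M. Hirn. Understanding
graph neural networks with generalized geometric scattering transforms.
arXiv:1911.06253.
\bibitem{Zhou} S. Zhou. Limits of noisy quantum metrology with restricted quantum
controls. arXiv:2402.18765.
\bibitem{ZZPJ} S. Zhou, M. Zhang, J. Preskill and L. Jiang. Achieving the
Heisenberg limit in quantum metrology using quantum error correction.
\emph{Nat. Commun.} 9, 78, 2018.
\bibitem{ZL} D. Zou and G. Lerman. Graph convolutional neural networks via
scattering. arXiv:1804.00099.
\end{thebibliography}

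\appendix

\section{Single-Layer Estimates and Proof of Lemma \ref{tele}}\label{Prelim}
Fix a layer and drop its index. For $\gamma\in\overline\Gamma$ put
$E_\gamma=F_\gamma(\wt\Delta)J-JF_\gamma(\Delta)$. By \eqref{Ldef} and
\eqref{standing},
\begin{equation}\label{Ebound}
\sum_{\gamma\in\overline\Gamma}\|E_\gamma\|_{\op}^2\le D^2\delta^2 .
\end{equation}
Suppose the filters of the two networks receive the inputs $x$ and $Jx+w$. Then
the signal and the error in channel $\gamma$ are
\begin{equation}\label{step}
x_\gamma=F_\gamma(\Delta)x,\qquad w_\gamma=F_\gamma(\wt\Delta)w+E_\gamma x .
\end{equation}
The maps between layers do not increase the error, because
\begin{equation}\label{between}
\|\wt T_n(\wt f_q)-J_nT_n(f_q)\|=\|\wt T_n(\wt f_q)-\wt T_n(J_{n-1}f_q)\|
\le\|\wt f_q-J_{n-1}f_q\| .
\end{equation}

\begin{proof}[Proof of Lemma \ref{tele}]
Inequality \eqref{Ebound} also holds under the hypotheses of
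\cite[Theorems 4.2 and 4.5]{KK}, by Lemmas A.1 and 4.4 there. The inputs to the
filters of layer $n$ have total squared norm at most $B^{n-1}\|f\|^2$. So
\eqref{Ebound}--\eqref{between} and the triangle inequality give
\[
\Err_n(f)\le\max\{1,B\}^{1/2}\Err_{n-1}(f)+B^{(n-1)/2}D\delta\|f\| .
\]
Iterate, starting from $\Err_0(f)=0$.
\end{proof}

\paragraph{The Cross Term:} For real tight frames, the interaction of old and new
errors has the form of a commutator.

\begin{Lem}\label{comm}
There is an operator $X$ with $\|X\|_{\op}\le D^2\delta$ and
\[
2\sum_{\gamma\in\overline\Gamma}F_\gamma(\wt\Delta)E_\gamma
=2\Big(J-\sum_{\gamma\in\overline\Gamma}F_\gamma(\wt\Delta)JF_\gamma(\Delta)\Big)
=\wt\Delta X-X\Delta .
\]
\end{Lem}
\begin{proof}
Let $Q_\lambda,\wt Q_\mu$ be the spectral projections of $\Delta,\wt\Delta$. Set
\[
Y_\gamma=\sum_{\mu\ne\lambda}\frac{F_\gamma(\mu)-F_\gamma(\lambda)}{\mu-\lambda}\,
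\wt Q_\mu JQ_\lambda,\qquad
X_\gamma=F_\gamma(\wt\Delta)Y_\gamma-Y_\gamma F_\gamma(\Delta),\qquad
X=\sum_\gamma X_\gamma .
\]
Then $\wt\Delta Y_\gamma-Y_\gamma\Delta=E_\gamma$. Two applications of
\eqref{Ldef} give
$\|X_\gamma\|_*\le L(F_\gamma)\|E_\gamma\|_*\le L(F_\gamma)^2\delta$. Moreover,
\[
\wt\Delta X-X\Delta=\sum_{\mu,\lambda}\sum_\gamma
\big(F_\gamma(\mu)-F_\gamma(\lambda)\big)^2\,\wt Q_\mu JQ_\lambda .
\]
By tightness, the inner sum equals
$2-2\sum_\gamma F_\gamma(\mu)F_\gamma(\lambda)$.
\end{proof}

\paragraph{Spectral Measures:} The spectral measure of $x\neq0$ is the probability
measure giving mass $\|Q_\lambda x\|^2/\|x\|^2$ to $\lambda$. For probability
measures $\nu,\nu'$ on $[0,1]$, with $\bar\lambda$ the mean of $\nu$, let
\begin{equation}\label{Vdef}
V(\nu,\nu')=\iint(\lambda-\mu)^2\,d\nu(\lambda)\,d\nu'(\mu)
=\int(\lambda-\bar\lambda)^2d\nu+\int(\mu-\bar\lambda)^2d\nu' .
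\end{equation}
Define the probability measure $d\nu^+=(1+\lambda)\,d\nu/(1+\bar\lambda)$. Define
vectors $u(\nu),v(\nu)\in\mathbb R^{\overline\Gamma}$ by
\[
u_\gamma(\nu)=\Big(\int F_\gamma^2\,d\nu\Big)^{1/2},\qquad v_0(\nu)=0,\qquad
v_\gamma(\nu)=\sqrt{u_\gamma(\nu)\,u_\gamma(\nu^+)}\quad(\gamma\in\Gamma).
\]
We write $|\cdot|$ for the Euclidean norm. The vectors $u=u(\nu)$ and
$u^+=u(\nu^+)$ have norm one. So $v=v(\nu)$ satisfies
\[
2(1-|v|^2)=u_0^2+(u_0^+)^2+\sum_{\gamma\in\Gamma}(u_\gamma-u_\gamma^+)^2 .
\]
Since $v_\gamma$ lies between $u_\gamma$ and $u_\gamma^+$ for $\gamma\in\Gamma$,
it follows that
\begin{equation}\label{close}
\max\big\{|u(\nu)-v(\nu)|^2,\ |u(\nu^+)-v(\nu)|^2\big\}\le2\big(1-|v(\nu)|^2\big).
\end{equation}

The vector $v$ describes how the filters distribute the quantity
\[
m(x)=\big(\|x\|^2\,\langle x,(1+\Delta)x\rangle\big)^{1/4},\qquad
\|x\|\le m(x)\le2^{1/4}\|x\| .
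\]
Namely, if $x$ has spectral measure $\nu$, then
\begin{equation}\label{msplit}
m(x_\gamma)=v_\gamma(\nu)\,m(x)\qquad(\gamma\in\Gamma).
\end{equation}
In a dissipative network, the maps $T_n$ with $n\ge2$ do not increase $m$, where
$m$ is formed in each layer with that layer's operator.

\paragraph{Resolution:} Definition \ref{resdef} is used only through the following
lemma.

\begin{Lem}\label{res}
Let $v\in\mathbb R^{\overline\Gamma}$ have $v_0=0$. Suppose $u(\nu)$, $u(\nu^+)$
and $u(\nu')$ are within distance $\eta$ of $v$. Assume that either
\begin{enumerate}
\item[(i)] the frame is resolving of order $r$ with constant $\Lambda$, or
\item[(ii)] it is monotone of order $r$ with constant $\Lambda$, and
$|u((\nu')^+)-v|\le\eta$.
\end{enumerate}
Then
\[
\bigg(\frac{\sqrt{V(\nu,\nu')}}{13\Lambda^2}\bigg)^{4r}\le\frac{\eta^2}{12}.
\]
\end{Lem}
\begin{proof}
Let $\nu_1,\nu_2$ be probability measures whose vectors $u^i=u(\nu_i)$ are within
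$\eta$ of $v$. Then $\int|\chi|\,d\nu_i\le u^i_0\le\eta$. For every
$\Lambda$-observable $\varphi$, Cauchy--Schwarz gives
\begin{equation}\label{obs}
\Big|\int\varphi\,d(\nu_1-\nu_2)\Big|\le\Lambda|u^1-u^2|\,|u^1+u^2|+2\Lambda\eta
\le6\Lambda\eta .
\end{equation}
The function $h$ is increasing and $1$-Lipschitz, so
$(h(\lambda)-h(\mu))^2\le(\lambda-\mu)(h(\lambda)-h(\mu))$. Integrating against
$\nu\otimes\nu$ yields
\begin{equation}\label{var}
\Var_\nu(h)\le\operatorname{Cov}_\nu(\lambda,h)
=(1+\bar\lambda)\int h\,d(\nu^+-\nu)\le12\Lambda\eta .
\end{equation}

Let $\bar h=\int h\,d\nu$. In case (i), the function
$b=\psi\circ h-\psi(\bar h)-\psi'(\bar h)(h-\bar h)$ satisfies
$(h-\bar h)^2\le2b\le\Lambda(h-\bar h)^2$. Applying \eqref{obs} to $\psi\circ h$
and to $h$, we find
\[
\int(h-\bar h)^2d\nu'\le2\int b\,d\nu'
\le\Lambda\Var_\nu(h)+12\Lambda(1+\Lambda)\eta\le36\Lambda^2\eta .
\]
In case (ii), \eqref{var} also holds for $\nu'$. Since
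$|\int h\,d(\nu'-\nu)|\le\min\{1,6\Lambda\eta\}$, we get
\[
\int(h-\bar h)^2d\nu'=\Var_{\nu'}(h)+\Big(\int h\,d(\nu'-\nu)\Big)^2
\le18\Lambda\eta .
\]
In both cases, Jensen's inequality and the lower bound on the increments of $h$
give
\[
V(\nu,\nu')^r\le\Lambda^2\iint\big(h(\lambda)-h(\mu)\big)^2d\nu\,d\nu'
=\Lambda^2\Big(\Var_\nu(h)+\int(h-\bar h)^2d\nu'\Big)\le48\Lambda^4\eta .
\]
Now square, and use $12\cdot48^2\Lambda^8\le(13\Lambda^2)^4\le(13\Lambda^2)^{4r}$.
\end{proof}

\section{Proof of Theorem \ref{main}}\label{MainPf}
Set $\tau=\delta\,(D\sqrt N+19\Lambda^2D^2N^{1-1/(4r)})$. To a signal $x$ and an
error $w$ we assign
\[
R(x,w)=\big(\|w\|^2+\tau^2\|x\|^2\big)^{1/2},\qquad
\mathcal B(x,w)=R(x,w)^2+\tau\,R(x,w)\,m(x).
\]
Note that $R^2\le\mathcal B\le3R^2$. The next lemma shows that the decrease of the
second summand of $\mathcal B$ pays for almost all growth of the first.

\begin{Lem}\label{bell}
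In the notation of \eqref{step},
\[
\|w_0\|^2+\sum_{\gamma\in\Gamma}\mathcal B(x_\gamma,w_\gamma)
\le\Big(1+\frac2N\Big)\mathcal B(x,w).
\]
\end{Lem}
\begin{proof}
For $x=0$ this follows from tightness, so let $x\neq0$. We abbreviate
$R=R(x,w)$, $m=m(x)$ and $\mathcal B=\mathcal B(x,w)$. Let $\nu$ be the spectral
measure of $x$, with mean $\bar\lambda$. Let $\nu'$ be the spectral measure of the
vector $(w,\tau x)$, which has norm $R$, with respect to
$\wt\Delta\oplus\Delta$. Put
\[
V=V(\nu,\nu'),\qquad s=\frac{\tau\|x\|}{R}\in(0,1],\qquad
\varepsilon=\frac{D\delta\|x\|}{R}=\frac{sD\delta}{\tau},\qquad
\iota=\sqrt{2V}\,D\varepsilon+\varepsilon^2 .
\]
Define $\zeta\in\mathbb R^{\overline\Gamma}$ by
$\zeta_\gamma=R(x_\gamma,w_\gamma)/R$.

We first bound $|\zeta|$. By tightness, \eqref{Ebound} and Lemma \ref{comm},
\[
R^2|\zeta|^2\le R^2+\operatorname{Re}\langle w,(\wt\Delta X-X\Delta)x\rangle
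+D^2\delta^2\|x\|^2 .
\]
Subtracting $\bar\lambda$ from both operators and using \eqref{Vdef} gives
\begin{equation}\label{cross}
\begin{split}
|\langle w,(\wt\Delta X-X\Delta)x\rangle|
&\le D^2\delta\big(\|(\wt\Delta-\bar\lambda)w\|\,\|x\|
+\|w\|\,\|(\Delta-\bar\lambda)x\|\big)\\
&\le D^2\delta\,R\,\|x\|\sqrt{2V}.
\end{split}
\end{equation}
Hence $|\zeta|^2\le1+\iota$.

Next we bound $\langle\zeta,v\rangle$, where $v=v(\nu)$. We have
\[
(w_\gamma,\tau x_\gamma)=F_\gamma(\wt\Delta\oplus\Delta)(w,\tau x)+(E_\gamma x,0).
\]
So the reverse triangle inequality and \eqref{Ebound} give
$|\zeta-u(\nu')|\le\varepsilon$. Consequently
$|\zeta-v|^2\ge\frac12|u(\nu')-v|^2-\varepsilon^2$. With
\[
\eta^2:=|u(\nu')-v|^2+2(1-|v|^2)
\]
we obtain
\[
2\langle\zeta,v\rangle=|\zeta|^2+|v|^2-|\zeta-v|^2
\le2+\iota+\varepsilon^2-\tfrac12\eta^2\le2+2\iota-\tfrac12\eta^2 .
\]

By \eqref{msplit}, the left-hand side of the lemma is at most
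\[
R^2|\zeta|^2+\tau Rm\,\langle\zeta,v\rangle
\le(1+\iota)\mathcal B-\tfrac14\tau Rm\,\eta^2
\le\Big(1+\iota-\frac{s\eta^2}{12}\Big)\mathcal B .
\]
The last step uses $\tau Rm\ge sR^2\ge s\mathcal B/3$. Put
$y=N^{1/(4r)}\sqrt V/(13\Lambda^2)$. By \eqref{close}, Lemma \ref{res}(i) applies
and gives $\eta^2/12\ge y^{4r}/N$. By the choice of $\tau$, and since
$13\sqrt2<19$, we have $\varepsilon^2\le1/N$ and
$\sqrt{2V}D\varepsilon\le sy/N$. Therefore
\[
\iota-\frac{s\eta^2}{12}\le\frac{1+s(y-y^{4r})}{N}\le\frac2N .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
For $1\le n\le N$, form $\mathcal B$ with $\Delta_n$ and let
\[
\mathcal Q_n=\|\wt\Phi_n(J_0f)-\mathscr J_n\Phi_n(f)\|^2
+\sum_{q\in\Gamma^n}\mathcal B\big(f_q,\ \wt f_q-J_nf_q\big).
\]
The filters of the first layer receive $x=T_1(f)$ and $w=0$. So Lemma \ref{bell}
gives $\mathcal Q_1\le(1+2/N)\,3\tau^2\|f\|^2$.

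The quantity $\mathcal B(x,w)$ is a non-decreasing function of $\|w\|$, $\|x\|$
and $m(x)$. None of these increases between layers, by \eqref{between},
$\|T_n(x)\|\le\|x\|$ and dissipativity. Applying Lemma \ref{bell} to each path
gives $\mathcal Q_n\le(1+2/N)\mathcal Q_{n-1}$ for $n\ge2$. Thus
\[
\Err_N(f)^2\le\mathcal Q_N\le3e^2\tau^2\|f\|^2\le25\,\tau^2\|f\|^2 .\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{holder}}\label{HolderPf}
For $n\le N$ and $q\in\Gamma^{n-1}$, let $x_q=T_n(f_q)$ and
$\wt x_q=\wt T_n(\wt f_q)$. Let $\nu_q,\wt\nu_q$ be their spectral measures with
respect to $\Delta_n,\wt\Delta_n$. By tightness and Lemma \ref{comm},
\[
\sum_{\gamma\in\overline\Gamma_n}\|F_\gamma(\wt\Delta_n)\wt x_q-F_\gamma(\Delta_n)x_q\|^2
=\|\wt x_q-x_q\|^2+\operatorname{Re}\langle\wt x_q,(\wt\Delta_nX-X\Delta_n)x_q\rangle .
\]
The last term vanishes if $x_q=0$ or $\wt x_q=0$, and we omit such paths from all
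sums below. Estimating it as in \eqref{cross} and using \eqref{between}, we get
\begin{equation}\label{sumV}
\Err_N(f)^2\le\sqrt2\,D^2\delta\sum_{n,q}\|x_q\|\,\|\wt x_q\|\sqrt{V(\nu_q,\wt\nu_q)} .
\end{equation}

Write $v=v(\nu_q)$, $\wt v=v(\wt\nu_q)$ and $d_q=1-\langle v,\wt v\rangle$. Then
\[
2d_q=|v-\wt v|^2+(1-|v|^2)+(1-|\wt v|^2).
\]
By \eqref{close}, $u(\nu_q)$ and $u(\nu_q^+)$ are within $\sqrt{4d_q}$ of $v$.
Likewise, $u(\wt\nu_q)$ and $u(\wt\nu_q^+)$ are within
$\sqrt{2(1-|\wt v|^2)}+|v-\wt v|\le\sqrt{6d_q}$ of $v$. Lemma \ref{res}(ii) gives
\[
\sqrt{V(\nu_q,\wt\nu_q)}\le13\Lambda^2(d_q/2)^{1/(4r)}.
\]

Let $\wt m$ be the analogue of $m$ for the perturbed network. By \eqref{msplit},
the filters replace the product $m(x_q)\wt m(\wt x_q)$ by products whose sum is
$(1-d_q)\,m(x_q)\wt m(\wt x_q)$. By dissipativity, these products do not increase
between layers. The initial product is at most $\sqrt2\|f\|^2$. Telescoping gives
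\[
\sum_{n,q}\|x_q\|\,\|\wt x_q\|\,\frac{d_q}2\le\|f\|^2 .
\]
Also $\sum_{n,q}\|x_q\|\,\|\wt x_q\|\le N\|f\|^2$, by Cauchy--Schwarz in each
layer. By H\"older's inequality, the sum in \eqref{sumV} is therefore at most
$13\Lambda^2N^{1-1/(4r)}\|f\|^2$. \qed

\section{Proof of Theorem \ref{lower}}\label{LowerPf}
The upper bounds follow from Theorem \ref{main} and Lemma \ref{tele}. Both lower
bounds come from one construction. Below, $c>0$ and the constants in $O(\cdot)$ do
not depend on $N$, and $N$ is large.

\subsection{A frame that prescribes sign flips}
Let $\lambda_*=3/4$, $\Gamma=\{1,2,3,4\}$ and $d\in\{3,4\}$. The construction takes
the following data:
\begin{itemize}
\item diagonal $d\times d$ matrices $S_1,\dots,S_4$ with diagonal entries $\pm1$;
\item a finite set $Z\subset(\lambda_*-\frac1{16},\lambda_*+\frac1{16})$
containing $\lambda_*$;
\item unit vectors $g(\mu)\in\mathbb R^4$ for $\mu\in Z$, with
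$g(\lambda_*)=\frac12(1,1,1,1)$.
\end{itemize}
Let $\mathcal L_d$ be the Laplacian of the unweighted path on $d$ vertices, and put
\[
C=\tfrac14\big(I-\tfrac1d\mathbf 1\mathbf 1^\top\big)+\tfrac1{16}\mathcal L_d .
\]
This is a graph Laplacian whose off-diagonal entries are at most $-1/16$. Its
eigenvalues $\lambda_j\in[0,\frac12)$ are simple; let $\phi_j$ be real
eigenvectors. Choose $y\in(0,\infty)^d$ with $\langle\phi_j,y\rangle\ne0$ for all
$j$. Prescribe
\[
g_\gamma(\lambda_j)=c_0\,\frac{\langle\phi_j,S_\gamma y\rangle}{\langle\phi_j,y\rangle},
\]
with $c_0>0$ so small that $|g(\lambda_j)|<1$ for all $j$. Then
\begin{equation}\label{control}
g_\gamma(C)\,y=c_0\,S_\gamma y\qquad(\gamma\in\Gamma).
\end{equation}
The open hemispheres $\{\chi>0\}$ and $\{\chi<0\}$ of the unit sphere in
$\mathbb R^5$ are connected. Hence the prescribed values extend to a $C^\infty$
curve $F=(\chi,g)$ in this sphere, defined on $[0,1]$, such that $\chi$ vanishes
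exactly on $Z$ and all its zeros are simple. This curve is our frame.

Since $|\chi|\ge c\operatorname{dist}(\cdot,Z)$, we have the following criterion:
\begin{quote}
$(\ast)$ A Lipschitz function that agrees on $Z$ with a linear combination of the
$g_\gamma^2$ is $\Lambda$-observable for some $\Lambda$.
\end{quote}

For smooth $\varphi$, write
$\varphi^{[1]}(\lambda)=(\varphi(\lambda)-\varphi(\lambda_*))/(\lambda-\lambda_*)$,
extended smoothly to $\lambda_*$. Define
\[
\beta=\sum_{\gamma\in\Gamma}g_\gamma\,g_\gamma^{[1]},\qquad
K(A)=\frac12\sum_{\gamma\in\Gamma}S_\gamma\,g_\gamma(A).
\]
Then $\beta(\lambda_*)=-\chi(\lambda_*)\chi'(\lambda_*)=0$, and
\begin{equation}\label{betaZ}
\beta(\mu)=\frac{1-\langle g(\mu),g(\lambda_*)\rangle}{\mu-\lambda_*}
\qquad(\mu\in Z\setminus\{\lambda_*\}).
\end{equation}

\begin{Lem}\label{lift}
Let $A_N\to A_\infty$ be real symmetric $d\times d$ matrices, where $A_\infty$ has
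spectrum in $Z$. Let $w_N\in\mathbb R^d$ be unit vectors. Assume:
\begin{enumerate}
\item[(H1)] $g_\gamma(A_N)w_N=\frac12S_\gamma w_N+O(N^{-1/2})$ for all
$\gamma\in\Gamma$;
\item[(H2)] $1$ is an algebraically simple eigenvalue of $K(A_\infty)$, and all
other eigenvalues have modulus less than $1$;
\item[(H3)] $\|\chi(A_N)\|_{\op}=O(N^{-1/2})$ and $|\chi(A_N)w_N|\ge cN^{-1/2}$;
\item[(H4)] $p_N:=|\beta(A_N)w_N|$ satisfies $\sqrt N\,p_N\to\infty$.
\end{enumerate}
Then $\kappa_N(F)\ge c\,Np_N$ for all large $N$.
\end{Lem}

\begin{proof}
Write $A,w,p$ for $A_N,w_N,p_N$, and let $K=K(A)$.

\emph{The graph.} On the vertex set $\{o\}\cup(\{1,\dots,d\}\times\{+,-\})$ let
\[
\Delta^{(0)}=(\lambda_*)\oplus\frac12\begin{pmatrix}C+A&C-A\\C-A&C+A\end{pmatrix}.
\]
Since $\|A-\lambda_*\|_{\op}\le1/16$, the second summand has non-positive
off-diagonal entries. Its row sums vanish, so it is a graph Laplacian. It acts as
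$C$ on vectors $(\xi,\xi)$ and as $A$ on vectors $(\xi,-\xi)$. The entry
$\lambda_*$ at $o$ will be realized by edges in the last step.

Choose $i$ with $|(\beta(A)w)_i|\ge p/2$. Let $E$ be the Laplacian of a unit edge
between $o$ and $(i,+)$, and set $\Delta^{(t)}=\Delta^{(0)}+tE$. We call
$(x(\cdot,+)-x(\cdot,-))/\sqrt2\in\mathbb R^d$ the antisymmetric part of a real
signal $x$. The antisymmetric part of $E\mathbf 1_o$ is $\omega=-e_i/\sqrt2$, where
$e_i$ is the $i$-th standard basis vector.

\emph{Linearization.} Take the input $f=\mathbf 1_o+\epsilon(y,y)$ with
$\epsilon>0$. Let $q$ be a path of length $n\ge1$ whose last filter is $\gamma$.
By \eqref{control}, at $t=0$ we have
\[
f_q=2^{-n}\mathbf 1_o+\epsilon c_0^n(S_\gamma y,S_\gamma y).
\]
No entry vanishes, so the transform is differentiable in $t$ at $0$. The
derivative of the modulus at $f_q$ is $1\oplus S_\gamma\oplus S_\gamma$, whatever
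the value of $\epsilon$. Hence all $t$-derivatives at $0$ are affine in
$\epsilon$, and we consider their limits as $\epsilon\downarrow0$.

Let $\xi_q$ be the antisymmetric part of this limit for the signal $|f_q|$. Since
$\Delta^{(0)}\mathbf 1_o=\lambda_*\mathbf 1_o$, the divided-difference formula for
the derivative of a matrix function gives
\[
\frac d{dt}\Big|_{t=0}\varphi(\Delta^{(t)})\mathbf 1_o
=\varphi^{[1]}(\Delta^{(0)})E\mathbf 1_o .
\]
Thus $\xi_\emptyset=0$ and
\[
\xi_{(\gamma,q)}=S_\gamma\big(g_\gamma(A)\xi_q+2^{-n}g_\gamma^{[1]}(A)\omega\big)
\qquad(q\in\Gamma^n).
\]
As $|\Gamma^n|=4^n$, the vectors $\bar\xi_n=2^{-n}\sum_{q\in\Gamma^n}\xi_q$ obey
\begin{equation}\label{mean}
\bar\xi_{n+1}=K\bar\xi_n+b,\qquad
b=\frac12\sum_\gamma S_\gamma\,g_\gamma^{[1]}(A)\,\omega .
\end{equation}
The corresponding output derivative in layer $n+1$ has antisymmetric part
$\chi(A)\xi_q+2^{-n}\chi^{[1]}(A)\omega$. By Cauchy--Schwarz over $q$,
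\begin{equation}\label{outlow}
\lim_{\epsilon\downarrow0}\Big\|\frac d{dt}\Big|_{t=0}\Phi^{(t)}_N(f)\Big\|^2
\ge\sum_{n=0}^{N-1}\big|\chi(A)\bar\xi_n+\chi^{[1]}(A)\omega\big|^2 ,
\end{equation}
where $\Phi_N^{(t)}$ is the transform built on $\Delta^{(t)}$.

\emph{Growth of $\bar\xi_n$.} Cauchy--Schwarz shows that $\|K\|_{\op}\le1$. By
tightness, (H1) and (H3),
\[
2\langle w,(1-K)w\rangle
=\sum_\gamma\big|g_\gamma(A)w-\tfrac12S_\gamma w\big|^2+|\chi(A)w|^2=O(N^{-1}).
\]
Since $K$ is a contraction, both $|(1-K)w|^2$ and $|(1-K^\top)w|^2$ are bounded by
this quantity.

By (H2), $K$ has a simple real eigenvalue $k\le1$ with $k\to1$, and its other
eigenvalues stay in a fixed disc of radius less than $1$. Let $\Pi$ be the rank-one
spectral projection for $k$; it is bounded uniformly in $N$. On the range of
$1-\Pi$, the inverse of $1-K$ is uniformly bounded, and likewise for the
transposes. Therefore
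\[
\Pi w=w+O(N^{-1/2}),\qquad\Pi^\top w=w+O(N^{-1/2}),
\]
and so
\[
\Pi=\frac{(\Pi w)(\Pi^\top w)^\top}{\langle w,\Pi w\rangle}=ww^\top+O(N^{-1/2}).
\]
Furthermore,
\[
(1-k)\langle w,\Pi w\rangle=\langle\Pi^\top w,(1-K)w\rangle
=\langle w,(1-K)w\rangle+O(N^{-1})=O(N^{-1}).
\]
Hence $1-k=O(N^{-1})$, and $s_n:=\sum_{j<n}k^j\ge cn$ for $n\le N$. Solving
\eqref{mean} gives
\[
\bar\xi_n=s_n\Pi b+O(1)=s_n\big(\langle w,b\rangle w+O(N^{-1/2})\big)+O(1).
\]
By (H1), $\langle w,b\rangle=\langle\beta(A)w,\omega\rangle+O(N^{-1/2})$. So
$|\langle w,b\rangle|\ge cp$, by (H4) and the choice of $i$. For $N/2\le n<N$,
(H3) and (H4) now yield
\[
\big|\chi(A)\bar\xi_n+\chi^{[1]}(A)\omega\big|
\ge s_n\big(cpN^{-1/2}-O(N^{-1})\big)-O(1)\ge c\sqrt N\,p .
\]
Thus the right-hand side of \eqref{outlow} is at least $cN^2p^2$. For fixed $N$,
choose first $\epsilon>0$ and then $t>0$ small enough. Since $\|tE\|_*=2t$, we
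obtain
\begin{equation}\label{ratio}
\|\Phi_N^{(t)}(f)-\Phi_N^{(0)}(f)\|\ge c\,Np\,\|tE\|_*\,\|f\| .
\end{equation}

\emph{Passing to graph Laplacians.} Replace the diagonal entry $\lambda_*$ by $M$
new leaves, each joined to $o$ by an edge of weight $\lambda_*/M$. Extend $f$ by
zero. The two resulting graph Laplacians differ by exactly $tE$. They are within
$O(M^{-1/2})$ of $\Delta^{(0)}\oplus0$ and $\Delta^{(t)}\oplus0$ in operator norm,
so their spectra lie in $[0,1]$ for small $t$ and large $M$. By Lemma \ref{tele}
in operator norm, each of the two transforms of $f$ changes by $O(NM^{-1/2})$.
For large $M$, \eqref{ratio} therefore persists with $c/2$ in place of $c$.
\end{proof}

\subsection{Proof of part (i)}
Let $d=3$, $\mu_\pm=\lambda_*\pm\frac1{50}$ and $Z=\{\mu_-,\lambda_*,\mu_+\}$.
Prescribe the unit vectors
\[
g(\mu_+)=\tfrac1{14}(7,1,-5,-11),\qquad g(\mu_-)=\tfrac16(3,5,-1,1).
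\]
The vectors $(1,1,1,1)$, $(49,1,25,121)$ and $(9,25,1,1)$ are linearly
independent. By $(\ast)$, every Lipschitz function is observable. So the frame is
resolving of order $1$, with $h(\lambda)=\lambda$ and $\psi(s)=s^2/2$.

Write $\mathbb R^3=\mathbb Ra\oplus\mathbb R^2$ with $a=(1,0,0)$. Let
$S_\gamma=1\oplus S_\gamma'$, where $S_1',\dots,S_4'$ have the diagonals $(1,1)$,
$(1,-1)$, $(-1,1)$, $(-1,-1)$. Let $H$ be the symmetric $2\times2$ matrix with
eigenvectors $(1,\pm1)$ and eigenvalues $\mu_\pm$. In the summand $\mathbb R^2$ put
\[
z=(2,1),\qquad\phi=\big(-\tfrac23,\tfrac43\big),\qquad\text{so that}\qquad
z-\phi=\tfrac76(1,1)+\tfrac32(1,-1).
\]
For $\gamma=1,\dots,4$, the vector $2g_\gamma(H)(z-\phi)$ equals
$(\frac83,-\frac13)$, $(\frac83,-\frac73)$, $(-\frac43,-\frac13)$,
$(-\frac43,-\frac73)$, respectively. Hence
\begin{equation}\label{magic}
\phi+2g_\gamma(H)(z-\phi)=S_\gamma'z\qquad(\gamma\in\Gamma).
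\end{equation}
Let $\theta=N^{-1/4}$ and $U=\exp(\theta(\phi a^\top-a\phi^\top))$, an orthogonal
matrix. Define
\[
A_N=U\big((\lambda_*+\theta^2)\oplus H\big)U^\top,\qquad
w_N=\frac{a+\theta z}{|a+\theta z|}.
\]
Then $A_\infty=(\lambda_*)\oplus H$. Also $Ua=a+\theta\phi+O(\theta^2)$ and
$U^\top w_N=a+\theta(z-\phi)+O(\theta^2)$. We check the four hypotheses of Lemma
\ref{lift}.

(H1) By \eqref{magic},
\[
g_\gamma(A_N)w_N=\tfrac12(a+\theta\phi)+\theta g_\gamma(H)(z-\phi)+O(\theta^2)
=\tfrac12S_\gamma w_N+O(\theta^2).
\]

(H2) Direct calculation gives
\[
K(A_\infty)=1\oplus\frac1{21}\begin{pmatrix}16&2\\8&1\end{pmatrix},
\]
with eigenvalues $1$, $17/21$ and $0$.

(H3) We have $\chi(A_N)=\chi(\lambda_*+\theta^2)\,(Ua)(Ua)^\top$, and
$|\chi(\lambda_*+\theta^2)|=\Theta(\theta^2)$ because the zero at $\lambda_*$ is
simple. Moreover $\langle Ua,w_N\rangle\to1$.

(H4) By \eqref{betaZ}, $\beta(\mu_+)=450/7$ and $\beta(\mu_-)=-50/3$. Since
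$\beta(\lambda_*)=0$,
\[
\beta(A_N)w_N=\theta\,\beta(H)(z-\phi)+O(\theta^2)=50\,\theta\,(0,1,2)+O(\theta^2).
\]
So $p_N=\Theta(N^{-1/4})$, and Lemma \ref{lift} gives $\kappa_N\ge cN^{3/4}$. \qed

\subsection{Proof of part (ii)}
Let $d=4$ and $(\mu_1,\dots,\mu_4)=\lambda_*+\frac1{50}(-2,-1,1,2)$. Take
$Z=\{\lambda_*,\mu_1,\dots,\mu_4\}$, and let $g(\mu_\gamma)$ be the $\gamma$-th
standard basis vector. The mean of the $\mu_\gamma$ is $\lambda_*$, so
$\sum_\gamma\mu_\gamma g_\gamma(\lambda)^2=\lambda$ on $Z$. By $(\ast)$, the frame
is monotone of order $1$.

Let $S_\gamma$ flip only coordinate $\gamma$, and let $w=\frac12(1,1,1,1)$. The
vectors $z_\gamma=S_\gamma w$ form an orthonormal basis, with
$\langle z_\gamma,w\rangle=\frac12$. Put
\[
A_\infty=\sum_\gamma\mu_\gamma z_\gamma z_\gamma^\top,\qquad
A_N=A_\infty+N^{-1/2}I,\qquad w_N=w .
\]
Then $g_\gamma(A_\infty)w=\frac12S_\gamma w$, which gives (H1). Next,
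$K(A_\infty)=\frac12\sum_\gamma wz_\gamma^\top=ww^\top$, which gives (H2). All
eigenvalues of $\chi(A_N)$ have modulus $\Theta(N^{-1/2})$, which gives (H3).
Finally, $\beta(A_\infty)$ is invertible by \eqref{betaZ}, so $p_N=\Theta(1)$ and
(H4) holds. Lemma \ref{lift} gives $\kappa_N\ge cN$. \qed

\end{document}
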